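# Completeness of Statistical Linkage Learning for Randomly Biased Populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Statistical Linkage Learning (SLL) infers the structure of a binary problem from pairwise gene frequencies in a population of local optima. After uniform initialization it can fail at every population size. We show that the initialization causes this failure, and that pairs of genes carry enough information. For almost every choice of initial gene frequencies and for every fitness function, the set of local optima is the Cartesian product of its projections onto the components of the graph of stochastically dependent pairs.

A quantitative form of this fact yields an optimizer that learns its masks only from the dependency structure matrices of randomly biased subpopulations. Given an upper bound $w$ on a structural parameter that we call width, it finds all global optima with high probability in $2^{O(w)}n^2\log n$ evaluations. The cost is $2^{O(k)}n\log n$ for every non-overlapping concatenation of order $k$, $O(n\log n)$ for three standard hierarchical benchmarks, and polynomial for almost all adjacent NK landscapes with fixed $K$. For overlapping problems in which the acceptance of each flip depends on at most $d$ other genes, $2^{O(d)}\log n$ individuals identify these dependencies exactly, provided that they are recorded early in the climb. The constants are large, and the results do not concern unmodified P3 or LT-GOMEA.

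*Keywords:* evolutionary algorithm, linkage learning, problem decomposition, dependency structure matrix, local search, runtime analysis

## 1. Introduction

### 1.1. Background

A black-box optimizer has to discover which variables (*genes*) should be changed together. Statistical Linkage Learning does this by measuring how strongly each pair of genes is associated in a population. The results form the dependency structure matrix (DSM), whose clusters serve as mixing masks. LT-GOMEA [1] and the Parameter-less Population Pyramid (P3) [2] work in this way. The population is often prepared by the First Improvement Hill Climber (FIHC).

Prusik, Frej and Przewozniczek [3] bounded the number of FIHC-optimized individuals that suffices for a *perfect decomposition*, meaning that the DSM ranks every dependent pair ahead of every independent pair. Their bound applies to concatenations of symmetric functions of unitation. They also found *SLL-undecidable* functions, for which all genes remain pairwise independent after FIHC, so that no population is large enough. Non-symmetric and overlapping problems were left for future work.

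These examples raise a basic question. Is there structure that an optimizer needs, but that pairwise statistics of local optima can never reveal?

We show that the answer is negative once the initial gene frequencies are chosen at random. For every function and every partition of the genes into masks, either two different masks contain correlated genes, or every solution that is locally optimal for these masks is globally optimal. This is the sense in which SLL is *complete*. The reason is algebraic. The probability of a pair of output values is affine in each initial frequency. The product of the two marginal probabilities is quadratic in any frequency that affects both genes. The two expressions therefore cannot agree identically.

We turn this observation into population bounds and into a runtime guarantee for an optimizer that learns its own masks. We also use it to obtain perfect decomposition for overlapping problems.

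### 1.2. Related work

#### *Limits of pairwise statistics*

Population bounds for perfect decomposition were given for standard deceptive functions in [4] and extended in [3]. Pairwise independent functions, such as parity, have also been studied as obstacles to estimation of distribution algorithms [5, 6]. Chen and Yu [6] observed that some of them are solved even with an incorrect linkage model.

#### *Guarantees for SLL-using optimizers*

Goldman and Sudholt [7] analysed P3 on unimodal functions and on the hierarchical if-and-only-if function (HIFF). Qiao and Gallagher [8] bounded the runtime of GOMEA on concatenated traps when the correct masks are supplied.

The outline of our optimizer comes from the Building Block Hill-Climber of Iclănzan and Dumitrescu [9], which alternates between collecting local optima and merging masks. Their method merges masks whose patterns determine each other, and its near-linear scaling on hierarchical benchmarks was observed experimentally. Mills, Jansen and Watson [10] analysed a related multi-scale search on a particular building-block problem. We know of no earlier proof that an optimizer which learns linkage from pairwise population statistics solves every concatenation of bounded order in near-linear time.

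#### *Empirical linkage learning*

Perturbation methods test dependencies directly, for instance by the non-monotonicity check of Munetomo and Goldberg [11]. Streeter [12] used numerical fitness differences to optimize order-$k$ concatenations in $O(2^kn\log n)$ evaluations. Our bound has the same dependence on $n$ and a worse dependence on $k$. Our theorem also covers hierarchical functions, whose interactions have unbounded order. Yu, Chang and Chen [13] developed an algorithm-independent theory of decomposition, assuming a unique optimum and no weak epistasis.

#### *Biased distributions in learning theory*

In supervised learning, a change of the input distribution can make a relevant variable correlate with the label. This is the idea of skewing [14] and of the smoothed analysis of Kalai and Teng [15]. We take the random product distribution from [15], and Lemma 3 adapts their anti-concentration argument. A DSM, however, sees neither labels nor inputs. It sees only the outputs of a randomized search. The new step is Theorem 6, which connects correlations among these outputs to the structure of the whole set of local optima.

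### 1.3. Article contents

Section 2 defines biased populations and proves two estimates. Section 3 contains the main theorem and shows that undecidable cases disappear. Section 4 presents the optimizer and applies its analysis to three classes of problems. Section 5 treats arbitrary overlaps, and Section 6 concludes.

## 2. Basic notions

We maximize a function $f:\{0,1\}^n\to\mathbb R$. For a set $C$ of genes, $x_C$ is the restriction of a string $x$ to $C$, and $L_C=\{x_C:x\in L\}$ is the projection of a set $L$ of strings. Logarithms are natural unless a base is shown, and $\alpha\in(0,1)$ is the required probability of success.

FIHC chooses a uniformly random order of the genes, independently for each individual. It flips the genes in this order and keeps a flip only if the fitness strictly increases. It repeats such passes until one of them changes nothing.

As in [3], the *distance* between binary variables is
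$$D(Y,Z)=1-\frac{I(Y,Z)}{H(Y,Z)},$$
where $I$ is the mutual information and $H$ is the joint entropy. We put $D=1$ if $H=0$, so $D=1$ whenever one of the variables is constant. The DSM of a sample lists these distances for the empirical distributions of all pairs of genes.

**Definition 1.**

1. A *generator* is a randomized map $\Phi$ that turns a *seed* $x\in\{0,1\}^m$ into a string of genes.
2. An *island* of size $s$ is created as follows. Draw a *bias* $p$ uniformly from $[\frac14,\frac34]^m$. Given $p$, draw $s$ independent seeds with independent bits and $\mathbb P(x_l=1)=p_l$. Apply $\Phi$ to each seed independently.
3. A *biased population* consists of $q$ independent islands, where $q$ is odd. Its DSM is the entrywise median of the DSMs of the islands.
4. Two genes are *linked* if their entry in this DSM is smaller than $1-s^{-1/2}$.

The basic generator is FIHC, with the starting string as its seed.

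**Remark 2.** Each seed, taken alone, is uniformly distributed. A single individual therefore has the same law as in [3]. The additional information comes from the fact that the members of an island share a bias.

For a function $F$ on $\{0,1\}^m$, we write $F(p)$ for its expectation under the bias $p$. This is a multilinear polynomial in $p$ that agrees with $F$ at binary points. At a binary point, the derivative $\partial_lF$ is the change of $F$ when bit $l$ goes from $0$ to $1$. We write $c_{ij}(p)$ for the covariance of the output genes $i$ and $j$, given $p$. Two binary variables are independent exactly when their covariance is zero.

**Lemma 3.** *Let the coordinates of $p$ be independent and uniform on $[\frac14,\frac34]$. Let $c(p)$ be a polynomial of degree two in $p_l$, in which the coefficient of $p_l^2$ is $-P(p)Q(p)$. Suppose that each of $P$ and $Q$ is multilinear, depends on at most $m$ coordinates, none of them $p_l$, and has absolute value at least $\eta>0$ at some binary point. Then*
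$$\mathbb P\left(|c(p)|\ge \eta^2\,2^{-8m-36}\right)\ge 0.9.$$

*Proof.* Let $t$ be uniform on $[\frac14,\frac34]$. We first show that $\mathbb E|1+at|^{-1/2}\le4$ for every real $a$. If $|a|\le1$, then $|1+at|\ge\frac14$. If $|a|>1$, then $|1+at|\ge|t+1/a|$, and the expectation is at most $2\int_{-1/4}^{1/4}|u|^{-1/2}\,du=4$.

The variable $1-t$ has the same law as $t$. Hence every affine function $\lambda$ satisfies
$$\mathbb E|\lambda(t)|^{-1/2}\le4\,|\lambda(e)|^{-1/2}\qquad\text{for } e\in\{0,1\}\text{ with }\lambda(e)\neq0.$$
Start at a binary point where $|P|\ge\eta$, and replace its coordinates by those of $p$, one at a time. This gives $\mathbb E|P(p)|^{-1/2}\le4^m\eta^{-1/2}$. By Markov's inequality, $|P(p)|<\eta2^{-4m-10}$ has probability at most $\frac1{32}$. The same holds for $Q$.

Now fix all coordinates except $p_l$, with $PQ\ne0$. Then $|c|=|PQ|\,|p_l-r_1|\,|p_l-r_2|$ for some complex numbers $r_1,r_2$. Each of the last two factors is smaller than $2^{-8}$ with probability at most $\frac1{64}$. The excluded events have total probability at most $\frac3{32}<0.1$. ∎

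**Lemma 4.** *Let $Y,Z$ be binary variables with covariance $c$. Let $0<v\le\frac12$ and $s\ge(32/v)^{18}$, and let $\widehat D$ be the distance computed from $s$ independent copies of $(Y,Z)$.*

1. *If $|c|\ge s^{-1/4}$, then $\widehat D<1-s^{-1/2}$ with probability at least $0.97$.*
2. *Suppose that $|c|\le s^{-1/3}$, and that each of $Y,Z$ is constant or takes both values with probability at least $v$. Then $\widehat D\ge1-s^{-1/2}$ with probability at least $0.97$.*

*Proof.* By Chebyshev's inequality, with probability at least $0.97$ the sample means of $Y$, $Z$ and $YZ$ are all within $5s^{-1/2}$ of their expectations. Assume this event. The empirical covariance then satisfies $|\hat c-c|\le15s^{-1/2}$.

Each of the four empirical joint frequencies differs by $\pm\hat c$ from the product of its marginals. Pinsker's inequality and the inequality $\log t\le t-1$ give, respectively,
$$\widehat I\ge8\hat c^2\qquad\text{and}\qquad \widehat I\le\frac{\hat c^2}{\widehat{\operatorname{Var}}\,Y\cdot\widehat{\operatorname{Var}}\,Z},$$
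where the second bound requires positive variances.

In case 1 we have $|\hat c|\ge\frac12s^{-1/4}$, so $\widehat I\ge2s^{-1/2}$. The claim follows from $\widehat H\le\log4<2$.

In case 2 we may assume that neither variable is constant. Both sample means lie in $[\frac v2,1-\frac v2]$. Thus both empirical variances are at least $v/4$, and $\widehat H\ge v/2$. Since $|\hat c|\le16s^{-1/3}$, we get $\widehat I/\widehat H\le2^{13}v^{-3}s^{-2/3}\le s^{-1/2}$. ∎

To pass from islands to the median, we use Hoeffding's inequality. If an event holds in each island independently with probability at least $\frac34$, then
$$\mathbb P(\text{it holds in at most half of the islands})\le e^{-q/8}.\tag{1}$$

## 3. Theoretical analysis of biased populations

### 3.1. Properties of hill climbers

FIHC does not move when it starts at a local optimum. This is the only property of FIHC that the main theorem uses.

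**Definition 5.** Let $\Phi$ be a generator with $m$-bit seeds, and let $L$ be the set of its possible outputs. Put $F_i(x)=\mathbb P(\Phi(x)_i=1)$.

1. $\Phi$ is a *climber* if every $y\in L$ has a seed $\tilde y$ such that $\Phi(\tilde y)=y$ with probability one.
2. The seed bit $l$ *influences* the gene $i$ if $|\partial_lF_i(x)|\ge4^{-m}$ for some seed $x$.
3. Two distinct genes are *coupled* if some seed bit influences both.

For a climber, distinct outputs have distinct seeds $\tilde y$, so $|L|\le2^m$. Moreover, under every bias in $[\frac14,\frac34]^m$, each output has probability at least $4^{-m}$.

### 3.2. Main theorem

**Theorem 6.** *Let $\Phi$ be a climber with $m$-bit seeds and output set $L$.*

1. *If $\mathcal P$ is a partition of the genes that separates no coupled pair, then $L=\prod_{C\in\mathcal P}L_C$.*
2. *If $i$ and $j$ are coupled, then $c_{ij}$ is a nonzero polynomial. For $p$ uniform on $[\frac14,\frac34]^m$, we have $|c_{ij}(p)|\ge2^{-12m-36}$ with probability at least $0.9$.*

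*Proof.* For part 1, fix $C\in\mathcal P$ and $y,z\in L$. Let $h$ be the string that equals $y$ on $C$ and $z$ elsewhere. It is enough to prove that $h\in L$, because every element of the product can be assembled by such exchanges.

Let $U$ be the set of seed bits that influence some gene of $C$. By assumption, no bit of $U$ influences a gene outside $C$. Let $x$ be the seed that equals $\tilde y$ on $U$ and $\tilde z$ elsewhere.

If $i\in C$, then $x$ differs from $\tilde y$ only in bits that do not influence $i$, and $F_i(\tilde y)=y_i=h_i$. If $i\notin C$, the same is true with $\tilde z$ and $z$ in place of $\tilde y$ and $y$. Changing these bits one at a time, we obtain for every gene $i$
$$\mathbb P(\Phi(x)_i\ne h_i)=|F_i(x)-h_i|\le m4^{-m}<2^{-m}.\tag{2}$$
Since $|L|\le2^m$, the seed $x$ produces some $y'\in L$ with probability at least $2^{-m}$. By (2), $y'$ cannot differ from $h$ at any gene. Hence $h=y'\in L$.

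For part 2, let $l$ influence both genes, and put $G(x)=\mathbb P(\Phi(x)_i=\Phi(x)_j=1)$. Then
$$c_{ij}(p)=G(p)-F_i(p)F_j(p).$$
The polynomials $G$, $F_i$ and $F_j$ are affine in $p_l$. The coefficient of $p_l^2$ in $c_{ij}$ is therefore $-\partial_lF_i\cdot\partial_lF_j$. Both factors are multilinear, and each has absolute value at least $4^{-m}$ at some binary point. Thus $c_{ij}$ is nonzero, and Lemma 3 with $\eta=4^{-m}$ gives the bound. ∎

We will apply the theorem block by block. We say that a generator *splits into $m$-bit climbers* if the genes are partitioned into blocks, each block has its own group of at most $m$ seed bits, and the blocks are produced from their groups by independent climbers. Coupling within a block then refers to the climber of that block.

**Lemma 7.** *Suppose that a generator of $n$ genes splits into $m$-bit climbers, where $m\ge1$, and that $s\ge2^{48m+144}$. With probability at least $1-n^2e^{-q/8}$, a biased population has the following properties.*

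1. *No two genes from different blocks are linked.*
2. *Every coupled pair is linked.*
3. *Every possible output of every block occurs in some individual.*

*Proof.* Lemma 4 applies with $v=4^{-m}$. Given the bias, genes from different blocks are independent. Their distance in an island is therefore at least $1-s^{-1/2}$ with probability at least $0.97$.

For a coupled pair, Theorem 6 gives $|c_{ij}(p)|\ge s^{-1/4}$ with probability at least $0.9$. Its distance in an island is thus below $1-s^{-1/2}$ with probability at least $0.87$. By (1), each pair violates property 1 or 2 with probability at most $e^{-q/8}$.

A given block violates property 3 with probability at most $2^m\exp(-4^{-m}sq)\le e^{-q}$. There are at most $\binom n2+n\le n^2$ pairs and blocks altogether. ∎

### 3.3. Absence of undecidable cases

A *model* consists of a partition $\mathcal P$ of the genes into *masks* and a search space $X=\prod_{C\in\mathcal P}X_C$, where $X_C$ is a nonempty set of *patterns* on $C$. A *local optimum of the model* is a string in $X$ that cannot be improved within $X$ by changing the pattern on one mask. The *initial model* has one-gene masks and $X=\{0,1\}^n$.

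**Lemma 8.** *Let $L$ be the set of local optima of a model $(\mathcal P,X)$. If $L=\prod_{C\in\mathcal P}L_C$, then $L$ is exactly the set of maximizers of $f$ on $X$.*

*Proof.* Two elements of $L$ that differ on one mask have equal fitness, since neither improves the other. As $L$ is a product, any two of its elements are joined by such steps within $L$. So $f$ is constant on $L$. Finally, $L$ contains every maximizer. ∎

**Corollary 9.** *For almost every $p\in(0,1)^n$, the following holds for every $f:\{0,1\}^n\to\mathbb R$. Run FIHC from a string sampled with bias $p$, and join two genes if their final values are stochastically dependent. Then the set of local optima of $f$ is the product of its projections onto the components of this graph. In particular, if all pairs are independent, then every local optimum is global.*

*Proof.* The law of FIHC depends only on which flips improve the fitness. For fixed $n$, only finitely many polynomials $c_{ij}$ can therefore occur. The zero sets of the nonzero ones have measure zero. Outside their union, every coupled pair is stochastically dependent. Apply Theorem 6 and Lemma 8. ∎

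Thus a function that remains undecidable under a typical bias is solved by a single run of FIHC. For functions of the unitation $u(x)=\sum_ix_i$, we obtain perfect decomposition without the assumptions of symmetry and decidability made in [3].

**Theorem 10.** *Let $f(x)=\sum_Bg_B(u(x_B))$, where the blocks $B$ partition the genes and have at most $k$ elements. Suppose that every subfunction has a local optimum that is not global. If $s\ge2^{48k+144}$ and $q\ge8\log\frac{n^2}{1-\alpha}$, then the DSM of a biased population of FIHC-optimized individuals gives perfect decomposition with probability at least $\alpha$.*

*Proof.* The relative orders of the genes in different blocks are independent, so FIHC splits into $k$-bit climbers. If a block had no coupled pair, Theorem 6 and Lemma 8 would make all its local optima global. Hence each block has a coupled pair. The climber of a block commutes, in law, with permutations of its genes, so all pairs in the block are coupled. By Lemma 7, with probability at least $\alpha$ the linked pairs are exactly the pairs that share a block. ∎

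As an example, take the bimodal function of order four, with values $2,0,1,0,2$ at $u=0,\dots,4$. It is undecidable under uniform initialization [3]. FIHC leaves a string of even unitation unchanged, and otherwise flips one uniformly chosen gene. If all $p_l=\frac14$, the final unitation is $0$, $2$ or $4$ with probabilities $\frac{27}{64}$, $\frac{36}{64}$ and $\frac1{64}$. Hence
$$c_{ij}=\frac7{64}-\left(\frac{19}{64}\right)^2=\frac{87}{4096}\approx0.021.$$
This is comparable to the value $|c_{ij}|=\frac1{32}$ of the decidable bimodal function of order six under uniform initialization.

## 4. From decomposition to optimization

### 4.1. The optimizer

For general subfunctions, one DSM may not suffice. Two groups of genes can interact in a way that affects no single flip, yet matters when whole groups are exchanged. We therefore apply Theorem 6 repeatedly, using the learned masks as the new variables.

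Every model $(\mathcal P,X)$ defines a generator. Assign $\lceil\log_2|X_C|\rceil$ seed bits to each mask $C$, and fix a surjection from the values of these bits onto $X_C$. The generator decodes the seed into a string of $X$ and chooses a uniformly random order of the masks. At each mask it tries all patterns of $X_C$ in a fixed order, keeping a change only if the fitness strictly increases. It repeats such passes until one of them changes nothing.

This generator is a climber, and its outputs are the local optima of the model. For the initial model, with the identity decoding, it is FIHC. Theorem 6 and Lemma 8 give the alternative stated in the introduction: for almost every bias, either two different masks contain correlated genes, or all outputs maximize $f$ on $X$.

**Pseudocode 1.** Optimization with biased populations.

1. Start with the initial model.
2. Create a biased population with the generator of the current model, and compute its DSM.
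3. Merge masks until no linked pair is separated.
4. For each resulting mask $C$, let $X_C$ be the set of patterns on $C$ that occur in the population.
5. If step 3 merged nothing, return $X=\prod_CX_C$, represented by its factors. Otherwise go to step 2.

The fitness is used only to accept or reject moves, and the masks come only from the DSM. The cost of the procedure depends on how many configurations have to be considered jointly.

**Definition 11.** Consider a model $(\mathcal P,X)$.

1. A mask $C$ *reacts* to another mask $C'$ if there are two strings in $X$, differing only on $C'$, such that placing the same pattern of $X_C$ on $C$ strictly improves exactly one of them.
2. The *blocks of the model* are the unions of masks given by the connected components of this relation, with directions ignored.
3. A *successor* is a model whose search space is the set of local optima of $(\mathcal P,X)$, and each of whose masks is a union of masks of $\mathcal P$ lying in one block.

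A model is *reachable* if it is obtained from the initial model by taking successors zero or more times. The *width* of $f$ is the largest value of $\log_2|X_B|$ over all blocks $B$ of all reachable models.

Every function has width at most $n$. A block with many genes can still contribute little to the width, if few of its patterns have survived.

**Theorem 12.** *Let $f$ have width at most $w$, where $w$ is an integer. Run Pseudocode 1 with $s=2^{96w+144}$ and with the least odd $q\ge8\log\frac{n^3}{1-\alpha}$. With probability at least $\alpha$, each new model is a successor of the previous one, the returned set is exactly the set of global optima, and the number of evaluations is at most*
$$2\cdot4^w\,sq\sum_t|\mathcal P_t|\;\le\;2^{O(w)}\,n^2\log\frac n{1-\alpha},\tag{3}$$
*where $\mathcal P_t$ is the partition used in iteration $t$.*

*Proof.* Suppose that the current model is reachable and that its search space contains all global optima. This is true at the start. Let $L$ be the set of local optima of the model.

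Since $X$ is a product, the acceptance of a move inside a block $B$ depends only on $x_B$. The relative orders of the masks in different blocks are independent. A block that is unchanged during one pass stays unchanged afterwards. Hence the blocks are produced by independent climbers, and $L=\prod_BL_B$. The number of seed bits of a block is
$$\sum_{C\subseteq B}\lceil\log_2|X_C|\rceil\le2\log_2|X_B|\le2w.$$
So Lemma 7 applies with $m=2w$. Assume that its three conclusions hold.

By the first conclusion, each new mask lies in one block. By the second, the new partition $\mathcal P'$ separates no coupled pair. Theorem 6, applied to each block, gives $L=\prod_{C\in\mathcal P'}L_C$. By the third conclusion, step 4 sets $X_C=L_C$ for every new mask.

The new model is therefore a successor. Its search space is $L$, which contains all global optima. If $\mathcal P'=\mathcal P$, Lemma 8 shows that $L$ contains nothing else.

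Each iteration except the last reduces the number of masks, so there are at most $n$ iterations. The probability that the conclusions of Lemma 7 fail in one of them is at most $n^3e^{-q/8}\le1-\alpha$.

It remains to count evaluations. Fix arbitrary patterns outside a block $B$. Every move accepted in $B$ strictly increases $f$ in this fixed context, so a climb never revisits a state of $B$. Thus $B$ can change only during the first $2^w-1$ passes, and the climb has at most $2^w$ passes. A pass costs at most $2^w|\mathcal P_t|$ evaluations. Including its first evaluation, an individual costs at most $2\cdot4^w|\mathcal P_t|$, which gives (3). ∎

### 4.2. Three applications of the bound

In all three applications the genes may be shuffled arbitrarily. The optimizer is given only the bound on the width. We take $\alpha=1-1/n$, so that $q=O(\log n)$.

#### *Arbitrary concatenations*

**Corollary 13.** *Let $f(x)=\sum_Ag_A(x_A)$, where the sets $A$ partition the genes and have at most $k$ elements, and the real functions $g_A$ are arbitrary. Then $f$ has width at most $k$. With probability at least $1-1/n$, Pseudocode 1 finds all global optima in $2^{O(k)}n\log n$ evaluations.*

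*Proof.* If every mask lies in one of the sets $A$, then masks from different sets do not react to each other. By induction, all masks and blocks of reachable models lie in these sets. This bounds the width.

Consider a run satisfying the conclusions of Theorem 12. Suppose that an iteration merges nothing inside $A$. By Lemma 8 applied to $g_A$, this function is constant on the new $X_A$. From then on, each mask in $A$ is a block by itself, and no further merge occurs there. The merges in $A$ are thus confined to the first $k-1$ iterations. Hence $\sum_t|\mathcal P_t|\le kn$ in (3). ∎

#### *Hierarchical functions*

Let the genes be the leaves of a complete $b$-ary tree, where $b\ge2$. Each node has two complementary *valid* patterns on the genes below it, and their restrictions to its children are valid. Let $f=\sum_vg_v$, with the sum over internal nodes, where $g_v$ is a function of the genes below $v$ and the following conditions hold.

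- We have $g_v\ge0$, and $g_v=0$ unless all children of $v$ carry valid patterns.
- Among the $2^b$ combinations of valid children, the local optima of $g_v$ under changes of one child are exactly the two valid patterns of $v$. Both are strict local optima.
- These two patterns have equal values of $g_v$, except possibly at the root.

Up to additive constants, this class contains HIFF, hierarchical XOR and the hierarchical trap, as defined in [9].

**Corollary 14.** *Such a function has width at most $b$. With probability at least $1-1/n$, Pseudocode 1 finds all global optima in $2^{O(b)}n\log n$ evaluations.*

*Proof.* Let $M_t$ be the model whose masks are the nodes of height $t$, each with its two valid patterns. Then $M_0$ is the initial model.

Suppose that $t$ is below the height of the root. Compare two strings of $M_t$ that differ on one mask, with parent $v$. Only $g_v$ and the terms of the ancestors of $v$ can differ. If neither string is valid at $v$, the ancestor terms vanish in both. Otherwise exactly one string is valid at $v$. That string has a strictly larger $g_v$, and its ancestor terms are no smaller. In both cases $f$ ranks the two strings as $g_v$ does.

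Each block of $M_t$ therefore lies within a node of height $t+1$ and has at most $2^b$ states. The local optima of $M_t$ form the search space of $M_{t+1}$. A pair of complementary patterns is not a product over any nontrivial partition, so $M_{t+1}$ is the only successor. At the root there is one mask with at most two patterns. Thus the width is at most $b$, and $\sum_t|\mathcal P_t|\le2n$ in (3). ∎

#### *Adjacent NK landscapes*

Let $f(x)=\sum_{i=1}^nf_i(x_i,\dots,x_{i+K})$, with indices taken modulo $n$. All entries of the tables $f_i$ are independent and uniform on $[0,1]$.

**Corollary 15.** *Fix $K\ge1$. With probability at least $1-1/n$ over the tables, $f$ has width $O(\log n)$. On every such instance, with probability at least $1-1/n$, Pseudocode 1 finds all global optima in $n^{O(1)}$ evaluations. The implied constants depend on $K$.*

*Proof.* Form $\lfloor n/(3K)\rfloor$ successive groups of $3K$ consecutive tables. Call a group *good* if all its tables are strictly increasing in every argument. Groups are good independently, with a probability $\theta>0$ that depends only on $K$.

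Suppose that $f_a,\dots,f_{a+3K-1}$ is a good group. Then the $2K$ genes $a+K,\dots,a+3K-1$ are *pinned*, meaning that changing any of them from $0$ to $1$ always increases $f$. Cut the ring in the middle of each such run of genes. Every table that crosses a cut involves pinned genes only.

In the initial model, a pinned gene reacts to nothing, and any other gene reacts only to genes with which it shares a table. So every block lies in one of the arcs between cuts. In every later reachable model, the pinned genes equal $1$ throughout the search space. On that space, $f$ is a sum of functions of single arcs. By induction, all masks and blocks stay within arcs.

Put $\ell=\lceil2\theta^{-1}\log n\rceil$. If there are fewer than $\ell$ groups, then the width is at most $n<3K\ell$. Otherwise, the probability that some $\ell$ cyclically consecutive groups contain no good group is at most $ne^{-\theta\ell}\le1/n$. Outside this event, every arc has at most $3K(\ell+2)$ genes. Apply Theorem 12. ∎

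## 5. What can be said about arbitrary overlaps

### 5.1. A limitation of locally optimal populations

We now ask whether a DSM can distinguish direct dependencies from indirect ones. Let $a_i(x)=1$ if flipping gene $i$ strictly improves $x$, and let $a_i(x)=0$ otherwise. In the initial model, gene $i$ reacts to gene $j\ne i$ exactly when $a_i$ depends on $x_j$.

In this section, two genes are *directly dependent* if at least one reacts to the other. This is dependence in the sense of non-monotonicity [11], with ties taken into account. Directly dependent genes share a subfunction in every additive representation of $f$. The converse can fail, since an interaction need not change the acceptance of any flip.

Locally optimal populations cannot always identify this relation. Consider the overlapping example from [3],
$$f(x)=\mathit{trap}_3(x_1+x_2+x_3)+\mathit{trap}_3(x_2+x_3+x_4),$$
where $\mathit{trap}_3$ takes the values $2,1,0,3$ at $0,1,2,3$. Genes $1$ and $2$ are directly dependent, while genes $1$ and $4$ are not. However, every local optimum satisfies $x_1=x_4=x_2x_3$.

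In any sample of local optima, either $x_1$ varies and $D_{1,4}=0$, or $x_1$ is constant and $D_{1,4}=D_{1,2}=1$. Hence $D_{1,4}\le D_{1,2}$, and this inequality passes to medians. No initialization and no population size gives perfect decomposition.

### 5.2. Perfect decomposition from the beginning of the climb

An indirect dependency needs at least two flips to appear, whereas a direct one needs only one. We can separate them by recording each individual early.

A *$\delta$-snapshot* is the state of FIHC after its first $T$ attempted flips. Here $T$ has the binomial distribution $B(n,\delta)$ and is drawn independently for each individual. Thus each gene has been visited with probability $\delta$, independently of the others. The climb may continue after the snapshot, so recording it costs no additional evaluations.

**Theorem 16.** *Let $f:\{0,1\}^n\to\mathbb R$ be any function in which every gene reacts to at most $d$ other genes. Let*
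$$s\ge2^{160d+740},\qquad\delta=s^{-1/5},\qquad q\ge8\log\frac{n^2}{1-\alpha}.$$
*With probability at least $\alpha$, the linked pairs in a biased population of $\delta$-snapshots are exactly the directly dependent pairs. In particular, the DSM gives perfect decomposition with respect to direct dependence.*

*Proof.* Fix a bias $p$. Let $x$ be the starting string and $y$ the snapshot, and let $\xi_i$ indicate that gene $i$ has been visited. Put
$$h_i(x)=(1-2x_i)\,a_i(x),\qquad z_i=x_i+\xi_ih_i(x).$$
Then $z_i\in\{0,1\}$. We have $y_i=z_i$ unless both $i$ and some gene to which $i$ reacts have been visited. Hence $\mathbb P(y_i\ne z_i)\le d\delta^2$.

For a binary variable $W$ and any bounded $V$, we have $|\operatorname{Cov}(V,W)|\le\mathbb E|V|$. Applying this twice gives, for $i\neq j$,
$$|c_{ij}(p)-\operatorname{Cov}(z_i,z_j)|\le2d\delta^2.$$
The variables $\xi_i$ and $\xi_j$ are independent of each other and of $x$. Also, $\operatorname{Cov}(h_i,x_j)=p_j(1-p_j)\,\partial_jh_i(p)$. Therefore
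$$\operatorname{Cov}(z_i,z_j)=\delta\Lambda(p)+\delta^2\operatorname{Cov}(h_i,h_j),$$
where
$$\Lambda(p)=p_j(1-p_j)\,\partial_jh_i(p)+p_i(1-p_i)\,\partial_ih_j(p).$$
Since $|\operatorname{Cov}(h_i,h_j)|\le1$, we conclude that
$$|c_{ij}(p)-\delta\Lambda(p)|\le(2d+1)\,s^{-2/5}\le s^{-1/3}.\tag{4}$$
Each gene of the snapshot takes each value with probability at least $(1-\delta)/4\ge\frac18$. So Lemma 4 applies with $v=\frac18$.

Suppose that $i$ and $j$ are not directly dependent. Then $\Lambda=0$. By (4) and Lemma 4, their distance in an island is at least $1-s^{-1/2}$ with probability at least $0.97$.

Suppose instead that $i$ reacts to $j$. The second term of $\Lambda$ is affine in $p_j$, so the coefficient of $p_j^2$ in $\Lambda$ is $-\partial_jh_i$. This multilinear polynomial depends only on $p_i$ and on the biases of the genes other than $j$ to which $i$ reacts, so on at most $d$ coordinates. It equals $\pm1$ at some binary point, because $a_i$ depends on $x_j$.

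Lemma 3 with $Q=1$ and $\eta=1$ shows that, with probability at least $0.9$,
$$|\Lambda(p)|\ge2^{-8d-36}\ge2s^{-1/20}.$$
In that case (4) gives $|c_{ij}(p)|\ge2s^{-1/4}-s^{-1/3}\ge s^{-1/4}$. By Lemma 4, the distance in an island is below $1-s^{-1/2}$ with probability at least $0.87$.

Inequality (1) and a union bound over the pairs complete the proof. ∎

**Remark 17.** For fixed $\alpha$, Theorems 10 and 16 use $2^{O(k)}\log n$ and $2^{O(d)}\log n$ individuals. Neither the logarithm nor the exponential growth can be avoided by these procedures.

First, suppose that a concatenation has more than $2^N$ blocks of dependent genes, where $N$ is the total number of individuals. Then two genes from different blocks agree in every individual. The argument of Section 5.1 rules out perfect decomposition.

Second, take two blocks of $k\ge2$ genes, each with value $1$ at $1^k$ and value $0$ elsewhere. Here $d=k-1$. By Remark 2, the probability that FIHC changes any of the $N$ seeds is at most $2N(k+1)2^{-k}$. In the seeds themselves all genes are exchangeable, so their DSM is perfect with probability at most $\frac12$. The probability of success is therefore at most $\frac12+2N(k+1)2^{-k}$.

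## 6. Conclusions

SLL-undecidability is a property of exceptional initial distributions, and the uniform distribution is one of them. Under almost every bias, pairwise statistics reveal a dependency between masks whenever local search with those masks can end at a suboptimal solution. As a result, one optimizer driven by the DSM solves all concatenations of bounded order, the standard hierarchical benchmarks and typical adjacent NK landscapes with fixed $K$ in polynomially many evaluations. Early snapshots extend perfect decomposition to overlapping problems of bounded degree, where locally optimal populations can fail.

We did not optimize the constants, and the stated island sizes are far too large for practical use. The example in Section 3.3 suggests that much smaller islands may work, which should be tested experimentally. Our optimizer also differs from P3 and LT-GOMEA: it merges only masks whose dependence exceeds a threshold, and it mixes until no improvement is possible. Whether a similar guarantee holds for a full linkage tree with one donor per mask remains open.
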